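\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\Cc}{\mathcal C}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\dd}{\,\mathrm d}

\title{High-Dimensional Limits of KL-Unbalanced Optimal Transport\\ for Log-Concave Random-Matrix Models}
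\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove high-dimensional limit theorems for optimal transport between two non-Gaussian measures in generic position. Each measure is the image of a vector of i.i.d.\ standardized log-concave coordinates under an independent random matrix. The matrices have Haar-oriented, well-conditioned populations, with or without a Wishart factor of arbitrary aspect ratio. The squared Wasserstein distance per dimension converges almost surely to a constant. If the coordinates are also sub-Gaussian, the same holds for the action of Kullback--Leibler unbalanced optimal transport (KL-UOT) at every pair of penalties. The constants are obtained as limits of scalar Gaussian recursions. For Gaussian coordinates and equal penalties they reduce to the free-convolution formula of Yang and Zhang. The Wasserstein limit equals its Gaussian value if and only if both coordinate laws are Gaussian. By contrast, in the identity-Wishart model the limits in probability are the same for all standardized i.i.d.\ matrix entries with finite fourth moment. The proof rests on a joint convexity property of the KL-UOT action, which allows the optimal plan to be approximated by an iteration whose depth does not depend on the dimension.
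\end{abstract}

{\small\noindent\textbf{Keywords.} unbalanced optimal transport; log-concave measures; Haar and Wishart matrices; state evolution; universality.}

\section{Introduction}

Random matrix theory can describe transport between high-dimensional Gaussian measures because the cost is a spectral functional. For centered Gaussians, $W_2^2$ equals
\begin{equation}\label{eq:bures}
d_B^2(\Sigma_0,\Sigma_1)=\tr\Sigma_0+\tr\Sigma_1-2\tr(\Sigma_1^{1/2}\Sigma_0\Sigma_1^{1/2})^{1/2}.
\end{equation}
For other measures with these covariances, \eqref{eq:bures} is only a lower bound~\cite{Gelbrich}, and the cost is determined by a Monge--Amp\`ere equation in a growing number of variables.

The same is true of KL-UOT~\cite{LMS,CPSV}, in that its high-dimensional theory depends on a Gaussian closed form. Given probability measures $\mu_0,\mu_1$ on $\R^p$ and penalties $\tau=(\tau_0,\tau_1)\in(0,\infty)^2$, define the \emph{action}
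\begin{equation}\label{eq:action}
\A_\tau(\mu_0,\mu_1)=\inf_\pi\J(\pi),\qquad
\J(\pi)=\int|x_0-x_1|^2\dd\pi+\sum_{i=0}^1\tau_i\KL(\pi_i\mid\mu_i),
\end{equation}
where $\pi$ is a probability measure on $\R^p\times\R^p$ with marginals $\pi_0,\pi_1$. The action determines both the KL-UOT value and the transported mass. Yang and Zhang~\cite{YZ1,YZ2} wrote it as a log-determinant for Gaussian measures. For independently oriented sample covariances and $\tau_0=\tau_1=t$, they showed that this log-determinant, divided by $p$, converges to
\begin{equation}\label{eq:YZ}
-\frac t2\sum_{i=0}^1\int\log(1-x)\dd\zeta_i(x)+t\int\log(1-\sqrt x)\dd(\zeta_0\boxtimes\zeta_1)(x).
\end{equation}
Here $\zeta_i$ is the image of the $i$th limiting spectral law under $x\mapsto2x/(t+2x)$. Their one-sample theory allows non-Gaussian data inside the sample covariance, but the measures being transported are always Gaussian.

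This leaves open the behavior of the transport problem between the non-Gaussian laws themselves. Does the action per dimension converge, and is the Gaussian formula its limit? A simple instance is the transport of the uniform measure on a cube to a random rotation of that measure. The two covariances agree, so the Gaussian formulas return zero. The two measures are products in different bases, so the problem does not split into coordinates. We answer both questions in the following setting.

\begin{assumption}[Random-matrix models]\label{ass:model}
For $i=0,1$, let $m_i$ be a log-concave probability measure on $\R$ with mean zero and variance one. Let $D_i=D_{i,p}$ be deterministic diagonal $p\times p$ matrices with entries in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$ and empirical laws converging to $H_i$. Let $U_i$ be Haar orthogonal and let $G_i\in\R^{p\times n_i}$ have i.i.d.\ standard Gaussian entries, all independent. We take either
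\[
\text{\rm(O)}\quad A_i=U_iD_i^{1/2},\ \ n_i=p,\ \ c_i=1,
\qquad\text{or}\qquad
\text{\rm(W)}\quad A_i=\frac{U_iD_i^{1/2}G_i}{\sqrt{n_i}},\ \ \frac p{n_i}\to c_i\in(0,\infty).
\]
Given the matrices, $\mu_{i,p}$ is the law of $A_i\xi_i$, where $\xi_i\sim m_i^{\otimes n_i}$.
\end{assumption}

Model (O) consists of two randomly oriented independent-component populations. In model (W), $\mu_{i,p}$ is the multiplier-bootstrap law of a Gaussian sample, and its covariance $A_iA_i^\top$ is the randomly oriented sample covariance of~\cite{YZ2}. Taking $m_i=\N(0,1)$ recovers the setting of that paper. We call $m_i$ \emph{sub-Gaussian} if $\int e^{x^2/R}\dd m_i<\infty$ for some $R>0$.

There are three groups of results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textit{Non-Gaussian limits.} Under Assumption~\ref{ass:model}, $W_2^2(\mu_{0,p},\mu_{1,p})/p$ converges almost surely to a constant $w$. For sub-Gaussian $m_i$, the normalized action converges almost surely to a constant $a(\tau)$, for equal or unequal penalties. Both are expressed through scalar Gaussian recursions (Theorem~\ref{thm:main}). The theorem concerns the actual transport problem even when the measures are singular.
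\item \textit{What is universal and what is not.} The limit $w$ strictly exceeds its Gaussian value unless $m_0$ and $m_1$ are both Gaussian. In model (O), the excess is comparable to $\max_iW_2^2(m_i,\N(0,1))$ (Theorem~\ref{thm:gap}). On the other hand, in the identity-Wishart model the entries of $G_i$ may have any standardized law with finite fourth moment, with convergence in probability to the same limits (Corollary~\ref{cor:univ}).
\item \textit{Joint convexity and finite depth.} For smooth, well-conditioned log-concave references, $\J$ is strongly convex along a suitable interpolation between optimal couplings (Theorem~\ref{thm:convex}). Consequently the optimal unbalanced plan is approximated, to any fixed accuracy per coordinate, by one iteration that is the same in all dimensions (Theorem~\ref{thm:depth}). This takes the place of the Gaussian closed form.
\end{enumerate}

The main difficulty in \eqref{eq:action} is that the optimal marginals are unknown and are not guaranteed to be log-concave. Ordinary convexity of $\J$ in $\pi$ does not prevent a local dynamics from being trapped for a time that grows with $p$. Joint convexity excludes such traps at the scale relevant to the normalized action.

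Several ingredients are borrowed. Analyzing a random optimization problem through the state evolution of an algorithm is the strategy of Bayati and Montanari~\cite{BM}. State evolution rests on Bolthausen's conditioning argument~\cite{Bolthausen}, adapted to Haar matrices in~\cite{RSF,Fan}. We use the unbalanced scaling iteration of~\cite{CPSV} and bound its Hessians by the covariance argument of Chewi and Pooladian~\cite{CP}. For balanced Sinkhorn iterations with log-concave marginals see~\cite{CDG}, and for Langevin sampling inside a damped Sinkhorn iteration see~\cite{CV}. Entropy convexity along generalized geodesics is from~\cite{AGS}. The use of entropy dissipation to control Fisher information without log-concavity follows~\cite{BCESZ}.

Beyond~\cite{YZ2}, the closest limit theorem known to us is the free monotone transport of Guionnet and Shlyakhtenko~\cite{GS}, which concerns small perturbations of Gaussian matrix ensembles. Jekel~\cite{Jekel} studies convex matrix models through classes of dimension-uniformly approximable functions, an idea we also use. Reeves~\cite{Reeves} gives upper bounds on the Wasserstein distance from a Gaussian random projection to a Gaussian law. We know of no earlier limit theorem for either cost under Assumption~\ref{ass:model} when both coordinate laws are non-Gaussian. Our results require no closeness to a Gaussian law and no smallness of the aspect ratios. They do not give a closed form for the limits or a rate of convergence.

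Section~\ref{sec:var} proves joint convexity and Section~\ref{sec:depth} the finite-depth representation. Section~\ref{sec:rmt} contains the random-matrix limits. Section~\ref{sec:gap} compares them with the Gaussian values and treats growing penalties. Two auxiliary proofs are in the appendices.

\section{Variational structure of KL-UOT}\label{sec:var}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|Y\|_2=(\E|Y|^2)^{1/2}$, and $h$ for differential entropy. We often use the entropy inequality $\int u\dd\rho\le\KL(\rho\mid\nu)+\log\int e^u\dd\nu$.

\subsection{Finite-dimensional identities}

Let $\nu\propto e^{-F}$ on $\R^p$, with $aI\preceq\nabla^2F\preceq bI$ and $a>0$. For every probability measure $\rho$,
\begin{gather}
b^{-1}I\preceq\Cov(\nu)\preceq a^{-1}I,\label{eq:cov}\\
W_2^2(\rho,\nu)\le(2/a)\KL(\rho\mid\nu),\label{eq:T2}\\
\int(F-\min F)\dd\rho\le2\KL(\rho\mid\nu)+2p.\label{eq:energy}
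\end{gather}
The first two lines are the Cram\'er--Rao, Brascamp--Lieb and Talagrand inequalities~\cite{BGL,CP}. For the third, normalize $\min F=F(0)=0$. Convexity gives $F(x)/2\ge F(x/2)$, hence $\int e^{F/2}\dd\nu\le2^p$, and the entropy inequality applies.

\begin{proposition}\label{prop:basic}
Put $T=\tau_0+\tau_1$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item \emph{Mass separation}~\cite{YZ1}. The infimum of $\J$ over finite nonnegative measures, with the generalized KL divergence, is $T(1-M_*)$, where $M_*=e^{-\A_\tau/T}$ is the transported mass.
\item \emph{Balanced comparison.} If $W_2^2(\rho,\mu_i)\le C\KL(\rho\mid\mu_i)$ for all $\rho$ and both $i$, then
\begin{equation}\label{eq:compare}
\A_\tau\le W_2^2(\mu_0,\mu_1)\le(1+C/\tau_0+C/\tau_1)\A_\tau.
\end{equation}
\item \emph{Lifting.} If $\mu_i=(B_i)_\#P_i$ for linear maps $B_i$ into $\R^p$, then
\begin{equation}\label{eq:lift}
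\A_\tau(\mu_0,\mu_1)=\inf_\pi\Big\{\int|B_0\xi_0-B_1\xi_1|^2\dd\pi+\sum_i\tau_i\KL(\pi_i\mid P_i)\Big\}.
\end{equation}
Likewise, $W_2^2$ is the infimum of the first term over couplings of $P_0$ and $P_1$.
\item \emph{Stability.} Suppose also that $\log\int e^{|\xi|^2/R}\dd P_i\le Rp$. On the set $\|B_0\|,\|B_1\|\le R$, the function $\A_\tau/p$ is $C$-Lipschitz in operator norm. It changes by at most $C\delta$ if each $P_i$ is replaced by the normalization of $e^{-\delta|\xi|^2/2}P_i$, $0<\delta\le1$. Here $C$ depends only on $R$ and $\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), the objective at $M\pi$ is $M\J(\pi)+T(M\log M-M+1)$; minimize over $M$. For (ii), couplings of $\mu_0$ and $\mu_1$ give the first inequality. The second follows by applying Cauchy--Schwarz to
\[
W_2(\mu_0,\mu_1)\le W_2(\pi_0,\pi_1)+\sum_i\sqrt{C\KL(\pi_i\mid\mu_i)}.
\]
In (iii), data processing gives ``$\le$''. Conversely, given a plan for $(x_0,x_1)$ with finite objective, draw $\xi_i$ from $P_i$ conditioned on $B_i\xi_i=x_i$. This preserves the cost and both divergences.

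For (iv), Jensen's inequality gives $\int|\xi|^2\dd P_i\le R^2p$, so the product plan has objective at most $Cp$. By the entropy inequality, the infimum in \eqref{eq:lift} can be restricted to plans with second moments at most $Cp$. On such plans the cost is $Cp$-Lipschitz in $(B_0,B_1)$. The normalizing constants of the tilted measures lie in $[e^{-\delta R^2p/2},1]$. Hence the same restriction is valid after tilting, and tilting changes each divergence by at most $C\delta p$.
\end{proof}

\subsection{Joint convexity}

The next assumption is in force until the end of Section~\ref{sec:depth}. Throughout that part, $K$ denotes a constant depending only on $\kappa$.

\begin{assumption}[Regular pairs]\label{ass:reg}
For some $\kappa\ge2$ and both $i$, we have $\mu_i=e^{-V_i}\dd x$ with $V_i$ smooth, and
\[
\kappa^{-1}I\preceq\nabla^2V_i\preceq\kappa I,\qquad\int|x|^2\dd\mu_i\le\kappa p,\qquad\kappa^{-1}\le\tau_i\le\kappa.
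\]
\end{assumption}

Since $\int\nabla V_i\dd\mu_i=0$, we have $|\nabla V_i(0)|\le K\sqrt p$. Taylor's formula, the normalization of $\mu_i$ and the entropy inequality then give
\begin{equation}\label{eq:V}
\frac{|x|^2}{4\kappa}-Kp\le V_i(x)\le\kappa|x|^2+Kp,
\qquad
\int|x|^2\dd\rho\le K\{p+\KL(\rho\mid\mu_i)\}.
\end{equation}
Also $\A_\tau\le W_2^2(\mu_0,\mu_1)\le4\kappa p$. Call a plan \emph{monotone} if it is a $W_2$-optimal coupling of its own marginals. A minimizer of $\J$ exists, by lower semicontinuity and weak compactness of entropy sublevel sets, and it is necessarily monotone.

\begin{theorem}[Joint convexity]\label{thm:convex}
Under Assumption~\ref{ass:reg}, let $\rho$ and $\nu$ be monotone plans with finite objective. There is a coupling of $X=(X_0,X_1)\sim\rho$ and $Y=(Y_0,Y_1)\sim\nu$ such that $\rho^t=\law((1-t)X+tY)$ satisfies, for $0\le t\le1$,
\begin{equation}\label{eq:convex}
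\J(\rho^t)\le(1-t)\J(\rho)+t\J(\nu)-\frac{t(1-t)}{2\kappa^2}\|X-Y\|_2^2.
\end{equation}
In particular, $\J$ has a unique minimizer $\pi_\tau$, and
\begin{equation}\label{eq:growth}
W_2^2(\rho,\pi_\tau)\le2\kappa^2\{\J(\rho)-\A_\tau\}.
\end{equation}
Suppose further that $u_i=\log(\mathrm d\rho_i/\mathrm d\mu_i)$ is $C^1$ and semiconvex, with $\nabla u_i\in L^2(\rho_i)$. Then
\begin{equation}\label{eq:PL}
\J(\rho)-\A_\tau\le\frac{\kappa^2}2\sum_{i=0}^1\big\|\tau_i\nabla u_i(X_i)+2(X_i-X_{1-i})\big\|_2^2.
\end{equation}
\end{theorem}

\begin{proof}
All four marginals are absolutely continuous and have finite second moments. Choose an optimal coupling $(X_0,Y_1)$ of $\rho_0$ and $\nu_1$, and glue it to $\rho$ and $\nu$. Each adjacent pair in the sequence
\[
X_1,\quad X_0,\quad Y_1,\quad Y_0
\]
is then optimally coupled. Thus $X_0$ and $Y_0$ are both optimally coupled with $Y_1$, while $X_1$ and $Y_1$ are both optimally coupled with $X_0$.

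If $Z$ and $Z'$ are each optimally coupled with a common third variable, then $t\mapsto-h((1-t)Z+tZ')$ is convex~\cite[Proposition~9.3.9]{AGS}. This applies to both marginals of $\rho^t$, with a different third variable for each. The cost is convex, and $\tau_iV_i$ is $\kappa^{-2}$-strongly convex. Since $\KL(\rho^t_i\mid\mu_i)=\int V_i\dd\rho^t_i-h(\rho^t_i)$, we obtain \eqref{eq:convex}.

Now let $\nu$ be a minimizer. Use $\J(\rho^t)\ge\A_\tau$ in \eqref{eq:convex}, divide by $1-t$ and let $t\uparrow1$. This proves \eqref{eq:growth} and uniqueness.

For the last claim, the entropy inequality and semiconvexity give
\[
\KL(\rho_i^t\mid\mu_i)\ge\int u_i\dd\rho_i^t
\ge\KL(\rho_i\mid\mu_i)+t\,\E\langle\nabla u_i(X_i),Y_i-X_i\rangle-O(t^2).
\]
Let $g=(g_0,g_1)$ consist of the two vectors on the right of \eqref{eq:PL}. Then $\J(\rho^t)\ge\J(\rho)+t\,\E\langle g,Y-X\rangle-O(t^2)$. Comparison with \eqref{eq:convex} as $t\downarrow0$ yields
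\[
\J(\rho)-\A_\tau\le\|g\|_2\|X-Y\|_2-\frac{\|X-Y\|_2^2}{2\kappa^2}\le\frac{\kappa^2}2\|g\|_2^2.\qedhere
\]
\end{proof}

The action can be recovered from transport costs alone, so it will not be necessary to evaluate any entropy.

\begin{corollary}[Integral formula]\label{cor:integral}
Let $\Cc_\tau=\int|x_0-x_1|^2\dd\pi_\tau$. Then $0\le\Cc_{\tau/s}\le W_2^2(\mu_0,\mu_1)$ for all $s>0$, and
\begin{equation}\label{eq:integral}
\A_\tau=\int_0^1\Cc_{\tau/s}\dd s.
\end{equation}
\end{corollary}

\begin{proof}
The bound follows from $\Cc_{\tau/s}\le\A_{\tau/s}\le W_2^2$. The function
\[
s\longmapsto s\A_{\tau/s}=\inf_\pi\Big\{s\int|x_0-x_1|^2\dd\pi+\sum_i\tau_i\KL(\pi_i\mid\mu_i)\Big\}
\]
is concave, tends to zero as $s\downarrow0$, and has $\Cc_{\tau/s}$ as a supergradient at $s$.
\end{proof}

\section{Finite-depth representation of the optimal plan}\label{sec:depth}

\subsection{Entropic potentials}

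Fix an inverse temperature $\beta\ge2$. The letter $\Gamma$ denotes a constant depending only on $\kappa$ and $\beta$. For a strongly convex function $F$, set
\[
F^\sharp(x)=\log\int e^{\beta\langle x,y\rangle-F(y)}\dd y,
\qquad
k_F(x,\mathrm dy)=e^{\beta\langle x,y\rangle-F(y)-F^\sharp(x)}\dd y.
\]
Then $\nabla F^\sharp(x)=\beta\mean k_F(x,\cdot)$ and $\nabla^2F^\sharp(x)=\beta^2\Cov k_F(x,\cdot)$. Define
\begin{equation}\label{eq:iteration}
\theta_i=\frac{\tau_i}{\tau_i+2/\beta},\qquad
q_i=\theta_iV_i+(1-\theta_i)\frac{\beta|x|^2}2,\qquad
F_i^0=q_i,\qquad F_i^{n+1}=q_i+\theta_i(F_{1-i}^n)^\sharp.
\end{equation}

\begin{proposition}[Dimension-free potentials]\label{prop:pot}
The iterates converge to smooth functions satisfying $F_i=q_i+\theta_iF_{1-i}^\sharp$, and
\begin{equation}\label{eq:gradconv}
|\nabla F_i^n(x)-\nabla F_i(x)|\le\Gamma e^{-n/\Gamma}(\sqrt p+|x|).
\end{equation}
Each $F\in\{F_i^n,F_i\}$ satisfies
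\begin{equation}\label{eq:crude}
\kappa^{-1}I\preceq\nabla^2F\preceq\Gamma I,\qquad|F(x)|\le\Gamma(p+|x|^2),\qquad|\nabla F(x)|\le\Gamma(\sqrt p+|x|).
\end{equation}
The limits satisfy the sharper bounds
\begin{equation}\label{eq:sharp}
\frac\beta{2\kappa}I\preceq\nabla^2F_i\preceq2\kappa\beta I.
\end{equation}
\end{proposition}

\begin{proof}
Convergence and \eqref{eq:gradconv}--\eqref{eq:crude} are proved in Appendix~\ref{app:pot}. For \eqref{eq:sharp}, let $\beta u$ be the supremum of the eigenvalues of $\nabla^2F_i$, and let $\beta v$ be the infimum of those of $\nabla^2F_{1-i}$. The fixed-point equations and \eqref{eq:cov} give
\[
u\le\max\Big\{1,\frac\kappa\beta+\frac1v\Big\},\qquad
v\ge\min\Big\{1,\frac1{\kappa\beta}+\frac1u\Big\}.
\]
If $u>1+\kappa/\beta$, then $v<1$, and so $u\le\kappa/\beta+u/\{1+u/(\kappa\beta)\}$. This rearranges to $u^2\le\kappa^2+\kappa u/\beta$. In either case $u\le2\kappa$, and consequently $v\ge1/(2\kappa)$.
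\end{proof}

Put
\[
\Psi(x_0,x_1)=F_0(x_0)+F_1(x_1)-\beta\langle x_0,x_1\rangle,\qquad\Phi_i=F_i-F_{1-i}^\sharp.
\]
The measure $e^{-\Psi}$ has marginals $e^{-\Phi_i}$ and conditional laws $k_{F_i}$. The fixed-point equation reads $(2/\beta)F_i=\tau_i(V_i-\Phi_i)+|x|^2$. Summing over $i$ gives
\begin{equation}\label{eq:identity}
\frac2\beta\Psi(x_0,x_1)=|x_0-x_1|^2+\sum_i\tau_i(V_i-\Phi_i)(x_i).
\end{equation}

\subsection{The Gibbs chain}

Although $\Psi$ is convex in each variable separately, we have no convexity of $\Psi$ in the pair, or of $\Phi_i$. We use Theorem~\ref{thm:convex} in its place. In this subsection, subscripts on $F$ and $\Phi$ are read modulo two. Consider the Markov chain
\begin{equation}\label{eq:chain}
Z_0\sim\N(0,I_p),\qquad Z_{n+1}\sim k_{F_{n+1}}(Z_n,\cdot),
\end{equation}
and for even $n$ let $\rho^{(n)}=\law(Z_n,Z_{n+1})$.

\begin{theorem}[Relaxation in bounded time]\label{thm:gibbs}
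Under Assumption~\ref{ass:reg}, for every $\beta\ge\beta_0(\kappa)$ there is an even integer $N=N(\kappa,\beta)$ such that
\[
W_2^2(\rho^{(N)},\pi_\tau)\le K\,\frac{\log\beta}\beta\,p.
\]
\end{theorem}

\begin{proof}
\emph{Entropy dissipation.} Let $\sigma_n$ be the density of $Z_n$. All $Z_n$ have finite second moments. By \eqref{eq:sharp}, each transition density is bounded by $(\kappa\beta/\pi)^{p/2}$ and has covariance at most $(2\kappa/\beta)I$. Hence
\begin{equation}\label{eq:condent}
|h(Z_{n+1}\mid Z_n)|\le Kp\log\beta,
\end{equation}
and all entropies below are finite. Set $\ell_n=\log\sigma_n+\Phi_n$ and $f_n=\E\ell_n(Z_n)$. Let $b_n(y,\cdot)$ be the law of $Z_n$ given $Z_{n+1}=y$. By Bayes' formula, its density relative to $k_{F_n}(y,\cdot)$ is $e^{\ell_n(x)-\ell_{n+1}(y)}$. Therefore
\[
I_n:=\E\KL\big(b_n(Z_{n+1},\cdot)\mid k_{F_n}(Z_{n+1},\cdot)\big)=f_n-f_{n+1}\ge0.
\]
Moreover,
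\[
\log\sigma_{n+1}(y)=-F_{n+1}(y)+\log\int e^{\beta\langle x,y\rangle-F_{n+1}^\sharp(x)}\sigma_n(x)\dd x.
\]
This function is smooth and semiconvex. Differentiation gives
\[
\nabla\ell_{n+1}(y)=\beta\{\mean b_n(y,\cdot)-\mean k_{F_n}(y,\cdot)\}.
\]
By \eqref{eq:T2} and \eqref{eq:sharp},
\begin{equation}\label{eq:fisher}
\E|\nabla\ell_{n+1}(Z_{n+1})|^2\le4\kappa\beta I_n.
\end{equation}

\emph{Passage to a monotone plan.} Fix an even $n\ge2$. Write $\rho=\rho^{(n)}$, and let $\bar\rho$ be the optimal coupling of its marginals. Put $\Psi_i=\Psi-\min_{x_i}\Psi\ge0$. This function is $\frac\beta2|x_0-x_1|^2$ plus functions of one variable with quadratic growth. Hence
\begin{equation}\label{eq:swap}
\int\Psi_i\dd\rho-\int\Psi_i\dd\bar\rho=\frac\beta2\{\J(\rho)-\J(\bar\rho)\}\ge0.
\end{equation}
Applying \eqref{eq:energy} to the two conditional laws of $\rho$ gives
\begin{equation}\label{eq:Psi}
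\int\Psi_1\dd\rho\le2p,\qquad\int\Psi_0\dd\rho\le2p+2I_n.
\end{equation}
By \eqref{eq:swap}, the same bounds hold under $\bar\rho$. If $y(x_0)$ minimizes $\Psi(x_0,\cdot)$, then $\Psi_1\ge\frac\beta{4\kappa}|x_1-y(x_0)|^2$. Couple $\rho$ and $\bar\rho$ through their common first marginal. Together with \eqref{eq:swap}, this yields
\begin{equation}\label{eq:close}
0\le\J(\rho)-\J(\bar\rho)\le\frac{4p}\beta,\qquad W_2^2(\rho,\bar\rho)\le\frac{32\kappa p}\beta.
\end{equation}

Now apply \eqref{eq:PL} to $\bar\rho$. Here $u_i=\log\sigma_{n+i}+V_i=\ell_{n+i}+V_i-\Phi_i$ is smooth and semiconvex. Its gradient is square integrable, by \eqref{eq:fisher} and the linear growth of $\nabla(V_i-\Phi_i)$. By \eqref{eq:identity},
\[
\tau_i\nabla u_i(x_i)+2(x_i-x_{1-i})=\tau_i\nabla\ell_{n+i}(x_i)+\frac2\beta\nabla_{x_i}\Psi.
\]
The upper bound in \eqref{eq:sharp} gives $|\nabla_{x_i}\Psi|^2\le4\kappa\beta\Psi_i$. Using \eqref{eq:fisher}, \eqref{eq:Psi} and \eqref{eq:close}, we conclude that
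\begin{equation}\label{eq:near}
\J(\rho^{(n)})\le\A_\tau+K\beta(I_{n-1}+I_n)+Kp/\beta.
\end{equation}

\emph{Choice of a common time.} For even $n$, define $\mathcal E_n=\J(\rho^{(n)})-(2/\beta)h(\rho^{(n)})$. The density of $\rho^{(n)}$ is $e^{\ell_n(x_0)-\Psi}$, so \eqref{eq:identity} gives
\[
\mathcal E_n=(\tau_0+2/\beta)f_n+\tau_1f_{n+1},
\qquad\text{whence}\qquad
\mathcal E_{n-2}-\mathcal E_n\ge\tau_1(I_{n-1}+I_n).
\]
We also have $h(\rho^{(n)})=\E V_0(Z_n)-\KL(\sigma_n\mid\mu_0)+h(Z_{n+1}\mid Z_n)$. Thus \eqref{eq:V} and \eqref{eq:condent} imply
\begin{equation}\label{eq:EJ}
|\mathcal E_n-\J(\rho^{(n)})|\le\omega\{\J(\rho^{(n)})+p\},\qquad\omega=K\log\beta/\beta.
\end{equation}
Choose $\beta_0$ so that $\omega\le1/2$ for $\beta\ge\beta_0$. Then $\mathcal E_n\ge-p$, whereas $\mathcal E_0\le(T+2/\beta)f_0\le\Gamma p$.

For every even $N\ge2$ there is therefore an even $n\in[2,N]$ with $I_{n-1}+I_n\le\Gamma p/N$. Take $N=N(\kappa,\beta)$ so large that \eqref{eq:near} gives $\J(\rho^{(n)})\le\A_\tau+Kp/\beta$ at this $n$. Since $\mathcal E_N\le\mathcal E_n$ and $\A_\tau\le4\kappa p$, two applications of \eqref{eq:EJ} give
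\[
\J(\rho^{(N)})\le\A_\tau+Kp\log\beta/\beta.
\]
The result follows from \eqref{eq:close} at time $N$ and \eqref{eq:growth} for the corresponding monotone plan.
\end{proof}

\subsection{Schemes}

\begin{definition}
A \emph{scheme} is a finite list of instructions, each producing a vector. An instruction may read the input, draw a fresh standard Gaussian vector, form a linear combination of earlier vectors with fixed scalar coefficients, or apply one of a given family of maps, called \emph{gates}, to an earlier vector. The list itself does not involve the dimension.
\end{definition}

The next lemma is a version of the inexact-gradient Langevin bound of Dalalyan and Karagulyan~\cite{DK}. A proof is included in Appendix~\ref{app:lang}.

\begin{lemma}[Conditional sampling]\label{lem:lang}
For $R\ge1$ and $\varepsilon>0$ there are $s,\varepsilon'>0$ and integers $J,L$ with the following property in every dimension $d$. Let $F$ be smooth on $\R^d$, with $R^{-1}I\preceq\nabla^2F\preceq RI$ and $|\nabla F(0)|\le R\sqrt d$, and let $\nu_z\propto e^{\langle z,y\rangle-F(y)}$. Let $\hat b_j$ be i.i.d.\ random maps with $\|\hat b_j(y)-\nabla F(y)\|_2\le\varepsilon'(\sqrt d+|y|)$ for all $y$. With independent standard Gaussian vectors $g_j$, set
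\[
\hat Y_0=0,\qquad\hat Y_{j+1}=\hat Y_j+s\{z-\hat b_j(\hat Y_j)\}+\sqrt{2s}\,g_j.
\]
Then $W_2(\law\hat Y_J,\nu_z)\le\varepsilon(\sqrt d+|z|)$. The average of $L$ independent copies of $\hat Y_J$ is within $\varepsilon(\sqrt d+|z|)$ of $\mean\nu_z$ in $L^2$. In addition, $W_2(\nu_z,\nu_{z'})\le R|z-z'|$.
\end{lemma}

\begin{theorem}[Finite-depth representation]\label{thm:depth}
For all $\kappa\ge2$, $\tau\in[\kappa^{-1},\kappa]^2$ and $\eta>0$, there is a scheme with no input and with gates $\nabla V_0,\nabla V_1$ whose two outputs satisfy
\[
W_2\big(\law(\hat X_0,\hat X_1),\pi_\tau\big)\le\eta\sqrt p
\]
for every $p$ and every pair satisfying Assumption~\ref{ass:reg}.
\end{theorem}

\begin{proof}
Choose $\beta$ and $N$ in Theorem~\ref{thm:gibbs} so that $W_2(\rho^{(N)},\pi_\tau)\le\eta\sqrt p/2$. Let $b$ be a map depending on $(p,V_0,V_1)$. Call it \emph{approximable} if, for every $\varepsilon>0$, a single scheme $\hat b$ satisfies $\|\hat b(x)-b(x)\|_2\le\varepsilon(\sqrt p+|x|)$ for all $p$, all $x$ and all admissible pairs.

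The maps $\nabla q_i$ are computed exactly by a scheme. If $\nabla F_{1-i}^n$ is approximable, then so is $\nabla(F_{1-i}^n)^\sharp$, by \eqref{eq:crude} and Lemma~\ref{lem:lang} with $z=\beta x$. By induction, every $\nabla F_i^n$ is approximable. By \eqref{eq:gradconv}, so is $\nabla F_i$.

We may therefore replace each transition in \eqref{eq:chain} by the sampler of Lemma~\ref{lem:lang}. Couple the resulting chain $\hat Z_n$ with $Z_n$ one step at a time, and let $e_n=\|\hat Z_n-Z_n\|_2$. Then $e_0=0$ and
\[
e_{n+1}\le\Gamma e_n+\varepsilon\beta(\sqrt p+\|Z_n\|_2+e_n),\qquad\|Z_{n+1}\|_2\le\Gamma(\sqrt p+\|Z_n\|_2).
\]
Since $N$ does not depend on $p$, a choice of $\varepsilon$ independent of $p$ makes $e_N+e_{N+1}\le\eta\sqrt p/2$. Output $(\hat Z_N,\hat Z_{N+1})$.
\end{proof}

\section{Random-matrix limits}\label{sec:rmt}

\subsection{Scalar state evolution}

Put $d=\max(p,n_0,n_1)$ and $\varrho=\lim d/p$. We pad all vectors and matrices with zeros to size $d$. A \emph{profile} is a bounded sequence of deterministic diagonal matrices $\Lambda$ whose entry in position $\lceil ud\rceil$ converges to a limit $\Lambda(u)$ for almost every $u\in(0,1)$. A \emph{Haar block} is a Haar orthogonal matrix on the first $d'$ coordinates, padded with zeros, where $d'/d\to\omega>0$.

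Consider a scheme with no input whose gates are Lipschitz scalar functions applied entrywise, profiles, independent Haar blocks, and their transposes. Its \emph{scalar copy} assigns a real random variable $\mathsf z$ to each vector $z$, as follows. Let $\mathsf u$ be uniform on $(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item A fresh Gaussian vector becomes a fresh $\N(0,1)$ variable. Linear combinations and scalar functions are unchanged. A profile acts as multiplication by $\Lambda(\mathsf u)$.
\item Each Haar block $O$ carries a list of pairs $(\mathsf a_l,\mathsf b_l)$, initially empty. To evaluate $z=Ox$, put $\chi=\mathbf1\{\mathsf u<\omega\}$ and write $\chi\mathsf x=\sum_l\gamma_l\mathsf a_l+\mathsf x^\perp$, with $\mathsf x^\perp$ orthogonal in $L^2$ to all $\mathsf a_l$. With a fresh $\mathsf g\sim\N(0,1)$, set
\begin{equation}\label{eq:SE}
\mathsf z=\sum_l\gamma_l\mathsf b_l+\omega^{-1/2}\|\mathsf x^\perp\|_2\,\chi\mathsf g.
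\end{equation}
Append $(\chi\mathsf x,\mathsf z)$ to the list if $\mathsf x^\perp\ne0$. For $O^\top$, use the same list with the roles of $\mathsf a$ and $\mathsf b$ exchanged.
\end{enumerate}
Each scalar variable is thus an explicit function of $\mathsf u$ and finitely many independent Gaussians. The following lemma is the conditioning argument of~\cite{Bolthausen,RSF} in the form needed here.

\begin{lemma}[State evolution]\label{lem:SE}
For such a scheme with vectors $z^1,\dots,z^k$, the empirical law of the rows $(z_j^1,\dots,z_j^k)$, $j\le d$, converges in $W_2$, in probability, to the law of $(\mathsf z^1,\dots,\mathsf z^k)$.
\end{lemma}

\begin{proof}
Adjoin to the rows the diagonal entries of all profiles and of the projections $OO^\top$, which we also denote by $\chi$. We prove convergence of these extended rows by induction over the instructions. It holds initially by the definition of a profile. It is preserved by continuous row maps of linear growth. By the law of large numbers, it is also preserved when an independent Gaussian column is appended. This covers (a).

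For (b), first suppose that $\mathsf x^\perp\ne0$ at every Haar step. Then the $\mathsf a_l$ are linearly independent, and the $\mathsf b_l$ have the same Gram matrix. The earlier instructions reveal $O$ only through the relations $Oa_l=b_l$. Conditionally on the earlier vectors and the other blocks, $O$ is therefore uniform among the orthogonal blocks satisfying these relations. Decompose $\chi x=\sum_l\gamma_{l,d}a_l+x^\perp$ orthogonally in $\R^d$. Conditionally, $Ox$ has the law of
\[
\sum_l\gamma_{l,d}b_l+|x^\perp|\frac{\Pi g}{|\Pi g|},
\]
where $g$ is a fresh Gaussian vector and $\Pi$ projects onto the orthogonal complement of the $b_l$ in $\R^{d'}$. The normalized Gram matrices converge to invertible limits. Hence $\gamma_{l,d}\to\gamma_l$ and $|x^\perp|/\sqrt d\to\|\mathsf x^\perp\|_2$ in probability. Also $|\Pi g-\chi g|=O_{\mathbb P}(1)$ and $|\Pi g|^2/d\to\omega$. This gives \eqref{eq:SE}. The case of $O^\top$ is symmetric.

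In general, replace each Haar step having $\mathsf x^\perp=0$ by the linear combination $\sum_l\gamma_lb_l$. The modified scheme has the same scalar copy, and the preceding argument applies to it. In that scheme, at a replaced step,
\[
\Big|Ox-\sum_l\gamma_lb_l\Big|=\Big|\chi x-\sum_l\gamma_la_l\Big|=o_{\mathbb P}(\sqrt d).
\]
All gates are uniformly Lipschitz, so the vectors of the two schemes differ by $o_{\mathbb P}(\sqrt d)$.
\end{proof}

\subsection{The limit theorem}\label{sec:limit}

We now work under Assumption~\ref{ass:model}. Fix $R$ larger than $1/c_i$ and $\overline\lambda^{1/2}(1+\sqrt{c_i})$ for both $i$. Almost surely, $\|A_i\|\le R$ and $n_i\le Rp$ for all large $p$. The limiting quantities are constructed in three steps.

\emph{Regularization.} For $0<\delta\le1$, let $m_i^\delta=e^{-v_i}\dd x$ be the normalization of $e^{-\delta x^2/2}m_i$, convolved with $\N(0,\delta)$. Then $v_i$ is smooth and $\delta/(1+\delta^2)\le v_i''\le1/\delta$. Let $\mu_{i,p}^\delta=e^{-V_i}\dd x$ be the law of $A_i\xi+\sqrt\delta g$, where $\xi\sim(m_i^\delta)^{\otimes n_i}$ and $g$ is an independent standard Gaussian vector. In the notation of Lemma~\ref{lem:lang}, with $F(\xi)=\sum_jv_i(\xi_j)+|A_i\xi|^2/(2\delta)$ and $z=A_i^\top x/\delta$,
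\begin{equation}\label{eq:score}
\nabla V_i(x)=\frac{x-A_i\mean\nu_z}\delta,\qquad
\nabla^2V_i(x)=\frac I\delta-\frac{A_i\Cov(\nu_z)A_i^\top}{\delta^2}.
\end{equation}
Put $b=\inf v_i''$. The Brascamp--Lieb inequality gives $\Cov(\nu_z)\preceq(bI+A_i^\top A_i/\delta)^{-1}$, and hence
\[
(\delta I+A_iA_i^\top/b)^{-1}\preceq\nabla^2V_i\preceq I/\delta.
\]
For fixed $\delta$ and $\tau$, Assumption~\ref{ass:reg} therefore holds with one value of $\kappa$ whenever $\|A_i\|\le R$ and $n_i\le Rp$.

\emph{A scheme in the matrices.} Take the scheme of Theorem~\ref{thm:depth} with accuracy $\eta/2$. Replace each gate $\nabla V_i$ by the approximation obtained from \eqref{eq:score} and Lemma~\ref{lem:lang}. There are finitely many gates and the exact ones are $\kappa$-Lipschitz, so the added error can be made at most $\eta\sqrt p/2$, uniformly in $p$. We obtain a scheme with gates $A_i$, $A_i^\top$ and entrywise $v_i'$ such that
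\begin{equation}\label{eq:scheme}
W_2\big(\law(\hat X_0,\hat X_1\mid A_0,A_1),\pi_\tau^\delta\big)\le\eta\sqrt p
\qquad\text{whenever }\|A_i\|\le R,\ n_i\le Rp.
\end{equation}
Here $\pi_\tau^\delta$ is the optimal plan for the regularized pair.

\emph{Its scalar copy.} We may arrange the entries of $D_i$ in decreasing order without changing the law of the measures. Then $D_i^{1/2}$ is a profile. In model (W), the singular value decomposition gives $G_i/\sqrt{n_i}=O_i'\Lambda_iO_i''$ in law, with independent factors, Haar $O_i',O_i''$, and decreasing singular values. Gaussian concentration yields
\begin{equation}\label{eq:sv}
\mathbb P(\|\Lambda_i-\E\Lambda_i\|>t)\le2d\,e^{-n_it^2/2}.
\end{equation}
By the Marchenko--Pastur theorem and the bound $\E\|G_i\|\le\sqrt p+\sqrt{n_i}$, the matrix $\E\Lambda_i$ is a profile. After $\Lambda_i$ is replaced by $\E\Lambda_i$, each $A_i$ is a product of profiles and independent Haar blocks. The coordinate projections needed for padding are also profiles. The scheme in \eqref{eq:scheme} thus has a scalar copy, whose outputs we denote by $\mathsf X_0^{\delta,\tau,\eta}$ and $\mathsf X_1^{\delta,\tau,\eta}$.

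\begin{theorem}[Non-Gaussian transport limits]\label{thm:main}
Under Assumption~\ref{ass:model}, for every $\delta\in(0,1]$ and $\tau\in(0,\infty)^2$ the quantities
\begin{equation}\label{eq:formula}
e_\delta(\tau)=\varrho\lim_{\eta\downarrow0}\E\big(\mathsf X_0^{\delta,\tau,\eta}-\mathsf X_1^{\delta,\tau,\eta}\big)^2,
\qquad
a_\delta(\tau)=\int_0^1e_\delta(\tau/s)\dd s
\end{equation}
exist. Almost surely,
\begin{equation}\label{eq:wlimit}
\frac1pW_2^2(\mu_{0,p},\mu_{1,p})\longrightarrow w:=\lim_{\delta\downarrow0}\lim_{t\to\infty}a_\delta(t,t).
\end{equation}
If $m_0$ and $m_1$ are sub-Gaussian, then for every $\tau\in(0,\infty)^2$, almost surely,
\begin{equation}\label{eq:alimit}
\frac1p\A_\tau(\mu_{0,p},\mu_{1,p})\longrightarrow a(\tau):=\lim_{\delta\downarrow0}a_\delta(\tau).
\end{equation}
In each model, $w$ and the function $a$ depend only on $(m_i,H_i,c_i)_{i=0,1}$.
\end{theorem}

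\begin{proof}
Fix $\delta$, and write $\A_\tau^\delta$ and $\Cc_\tau^\delta$ for the action and the optimal cost of the regularized pair. By Proposition~\ref{prop:basic}(iv), $\A_\tau^\delta/p$ is Lipschitz in $(A_0,A_1)$ in operator norm on $\{\|A_i\|\le R\}$, uniformly in $p$. We will show that its deviations from $a_\delta(\tau)$ have summable probabilities. This depends only on its law for each $p$, and by \eqref{eq:sv} we may replace $\Lambda_i$ by $\E\Lambda_i$.

\emph{Convergence in probability.} Let $e^\eta=\varrho\,\E(\mathsf X_0^{\delta,\tau,\eta}-\mathsf X_1^{\delta,\tau,\eta})^2$. Lemma~\ref{lem:SE} gives $|\hat X_0-\hat X_1|^2/p\to e^\eta$ in probability. Each $|\hat X_i|$ is bounded by a constant times $\sqrt d+\sum_l|g^l|$, where the $g^l$ are the Gaussian vectors of the scheme. The convergence therefore holds in $L^1$, and it persists after conditioning on the matrices. By \eqref{eq:scheme},
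\[
\Big|\big(\Cc_\tau^\delta/p\big)^{1/2}-\big(\E[\,|\hat X_0-\hat X_1|^2\mid A_0,A_1]/p\big)^{1/2}\Big|\le\sqrt2\,\eta.
\]
It follows that $|\sqrt{e^\eta}-\sqrt{e^{\eta'}}|\le\sqrt2(\eta+\eta')$. Hence $e_\delta(\tau)$ exists and $\Cc_\tau^\delta/p\to e_\delta(\tau)$ in probability. By Corollary~\ref{cor:integral}, $\Cc_{\tau/s}^\delta/p$ is bounded uniformly in $s$ and in large $p$. Formula \eqref{eq:integral} and dominated convergence give $\A_\tau^\delta/p\to a_\delta(\tau)$ in $L^1$.

\emph{Almost-sure convergence.} The function $\A_\tau^\delta/p$ is uniformly Lipschitz in the Haar blocks in Frobenius norm. On each connected component of the product of orthogonal groups, it therefore differs from its conditional mean by more than $t$ with probability at most $2e^{-cpt^2}$~\cite[Chapter~5]{Meckes}. Each component has probability at least $2^{-6}$, so all the conditional means converge to $a_\delta(\tau)$. The deviation probabilities are thus summable, and $\A_\tau^\delta/p\to a_\delta(\tau)$ almost surely.

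\emph{The action.} Suppose the $m_i$ are sub-Gaussian. We pass from $\mu_{i,p}$ to $\mu_{i,p}^\delta$ in two moves. First tilt $m_i^{\otimes n_i}$. Then adjoin two independent Gaussian vectors and change the linear map from $[A_i,0,0]$ to $[A_i,\sqrt\delta A_i,\sqrt\delta I]$. Proposition~\ref{prop:basic}(iv) gives $|\A_\tau-\A_\tau^\delta|\le C\sqrt\delta\,p$ for all large $p$, with $C$ independent of $\delta$. Thus $a_\delta(\tau)$ is Cauchy as $\delta\downarrow0$, and \eqref{eq:alimit} follows.

\emph{The Wasserstein distance.} For general $m_i$, \eqref{eq:T2} and \eqref{eq:compare} give
\[
\A_{(t,t)}^\delta\le W_2^2(\mu_{0,p}^\delta,\mu_{1,p}^\delta)\le(1+C_\delta/t)\A_{(t,t)}^\delta,
\]
with $C_\delta$ independent of $t$. Letting $p\to\infty$ and then $t\to\infty$ shows that the middle term divided by $p$ converges almost surely to $\lim_ta_\delta(t,t)$. Finally,
\[
W_2(\mu_{i,p},\mu_{i,p}^\delta)\le R\sqrt{n_i}\,W_2(m_i,m_i^\delta)+\sqrt{\delta p},
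\]
and $W_2(m_i,m_i^\delta)\to0$ as $\delta\downarrow0$. This proves \eqref{eq:wlimit}.

Two sequences of models with the same $(m_i,H_i,c_i)$ can be treated with the same $R$ and the same schemes. Their profiles have the same limits, so their scalar copies coincide.
\end{proof}

\begin{remark}[The Gaussian case]\label{rem:gauss}
Let $a_G$ and $w_G$ denote the limits for $m_0=m_1=\N(0,1)$. Apply Proposition~\ref{prop:basic}(iv) to the maps $[A_i,\sqrt\delta I]$. It shows that the action between the possibly singular measures $\N(0,A_iA_i^\top)$ is the limit, as $\delta\downarrow0$, of the actions between the $\N(0,A_iA_i^\top+\delta I)$. That limit is the positive-semidefinite spectral extension of~\cite{YZ2}, which is therefore the actual KL-UOT action. In particular, $a_G(t,t)$ equals \eqref{eq:YZ} at all aspect ratios.
\end{remark}

\subsection{Non-Gaussian matrix entries}

We use the following consequence of Han's universality theorem for general first-order methods~\cite{Han}. Let $G$ and $G'$ be $p\times n$ matrices, $n\asymp p$, with independent, centered, unit-variance, uniformly sub-Gaussian entries. Consider an iteration with a fixed number of steps, started at zero. Each step multiplies an earlier vector by $G/\sqrt p$ or its transpose, or applies a coordinatewise function to earlier vectors. These functions may vary with the coordinate, provided their Lipschitz constants and their values at zero are $O(\log p)$. Then, for each output $z$, replacing $G$ by $G'$ changes $|z|^2/p$ by $o(1)$ in probability, uniformly over such functions.

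\begin{corollary}[Universality in the matrix entries]\label{cor:univ}
Let $m_i$ be as in Assumption~\ref{ass:model}, let $p/n_i\to c_i\in(0,\infty)$, and let $A_i=G_i/\sqrt{n_i}$. Suppose $G_0$ and $G_1$ are independent, each with i.i.d.\ entries from a fixed law of mean zero, variance one and finite fourth moment. Then \eqref{eq:wlimit} holds in probability, and so does \eqref{eq:alimit} for sub-Gaussian $m_i$. The constants are those of model {\rm(W)} with $D_i=I$.
\end{corollary}

\begin{proof}
Fix $\delta$, and suppose first that the entries are bounded. By the Bai--Yin upper-edge theorem~\cite{BS}, $\|A_i\|\le R$ with probability tending to one, so \eqref{eq:scheme} applies. With probability tending to one, all Gaussian vectors in that scheme have entries bounded by $\log p$. Conditionally on them, the scheme is an iteration of the above kind for the matrix $[G_0,G_1]$. Hence $|\hat X_0-\hat X_1|^2/p$ has the same limit $e^\eta$ as for Gaussian matrices. (For Gaussian matrices, replacing $\Lambda_i$ by $\E\Lambda_i$ changes the outputs by $o_{\mathbb P}(\sqrt p)$.) The first step of the preceding proof, restricted to $\{\|A_i\|\le R\}$, gives $\A_\tau^\delta/p\to a_\delta(\tau)$ in probability.

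In general, write each entry as a bounded standardized variable plus a centered remainder of arbitrarily small variance. By the Bai--Yin theorem, the remainder changes $A_i$ by an arbitrarily small amount in operator norm as $p\to\infty$. Proposition~\ref{prop:basic}(iv) then gives the same convergence. The last two steps of the preceding proof apply unchanged, with convergence in probability.
\end{proof}

\section{Gaussian comparison and penalty-scaling regimes}\label{sec:gap}

\subsection{Dependence on the coordinate laws}

\begin{theorem}[Failure of the Gaussian formula]\label{thm:gap}
Under Assumption~\ref{ass:model}, put $\Delta_i=W_2(m_i,\N(0,1))$. In both models,
\[
0\le w-w_G\le\overline\lambda(\Delta_0+\Delta_1)^2,
\]
and $w=w_G$ if and only if $m_0=m_1=\N(0,1)$. In model {\rm(O)},
\[
w-w_G\ge\underline\lambda\max(\Delta_0^2,\Delta_1^2).
\]
\end{theorem}

\begin{proof}
Write $B=A_1^\top A_0=\sum_ks_kv_ku_k^\top$, with decreasing singular values $s_k$. The last trace in \eqref{eq:bures} is $\sum_ks_k$. Since each $\xi_i$ has identity covariance, Proposition~\ref{prop:basic}(iii) gives
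\begin{equation}\label{eq:deficit}
W_2^2(\mu_{0,p},\mu_{1,p})-d_B^2(A_0A_0^\top,A_1A_1^\top)=\inf\sum_ks_k\,\E(u_k^\top\xi_0-v_k^\top\xi_1)^2,
\end{equation}
where the infimum is over couplings of $\xi_0$ and $\xi_1$.

For the upper bound, take standard Gaussian vectors $g_0,g_1$ with $u_k^\top g_0=v_k^\top g_1$ for all $k$. Obtain $\xi_i$ from $g_i$ by the increasing transport in each coordinate. The entries of $\xi_i-g_i$ are i.i.d.\ and centered, with variance $\Delta_i^2$. Each expectation in \eqref{eq:deficit} is then at most $(\Delta_0+\Delta_1)^2$. Also $\sum_ks_k\le\|A_0\|_F\|A_1\|_F\le(\overline\lambda+o(1))p$.

For the lower bound, choose integers $r=r_p$ and a constant $s_*>0$ such that $r/n_1\to\vartheta\in(0,1]$ and $\mathbb P(s_r\ge s_*)\to1$. In model (O), take $r=p$ and $s_*=\underline\lambda$. In model (W), a small $\vartheta$ works. Indeed, $\|B\|_F^2\le r\|B\|^2+ps_r^2$, while $\|B\|\le R^2$ eventually and $\|B\|_F^2/p\to\int x\dd H_0\int x\dd H_1>0$ by asymptotic freeness.

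Put $P=\sum_{k\le r}v_kv_k^\top$ and $Q=\sum_{k\le r}v_ku_k^\top$. When $s_r\ge s_*$, the right side of \eqref{eq:deficit} is at least
\begin{equation}\label{eq:rows}
s_*\inf\E|Q\xi_0-P\xi_1|^2\ge s_*\sum_{j=1}^{n_1}W_2^2\big(\law(Q\xi_0)_j,\law(P\xi_1)_j\big).
\end{equation}
We claim that, in probability,
\begin{equation}\label{eq:deloc}
\max_{j,l}|Q_{jl}|\to0,\qquad\max_{j,l}|P_{jl}-\vartheta\mathbf1\{j=l\}|\to0.
\end{equation}
In model (W), the law of $B$ is invariant under left and right rotations. The two singular frames can therefore be taken from independent Haar matrices, and \eqref{eq:deloc} follows from Haar concentration and a union bound. In model (O), $P=I$ and $Q=B(B^\top B)^{-1/2}$, where $B=D_1^{1/2}OD_0^{1/2}$ and $O=U_1^\top U_0$ is Haar. The singular values of $B$ lie in $[\underline\lambda,\overline\lambda]$, so $Q$ is uniformly Lipschitz in $O$ in Frobenius norm. Changing the signs of two rows of $O$ changes the signs of the same rows of $Q$. Thus $Q_{jl}$ has mean zero on each component of the orthogonal group, and concentration applies again.

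We have $QQ^\top=P^2=P$. By \eqref{eq:deloc} and Lindeberg's theorem, uniformly in $j$, the two laws in \eqref{eq:rows} approach those of $\sqrt\vartheta\,\mathsf g$ and $\vartheta\xi+\sqrt{\vartheta-\vartheta^2}\,\mathsf g$. Here $\xi\sim m_1$ and $\mathsf g\sim\N(0,1)$ are independent. The convergence holds in $W_2$ because the variances converge. Therefore
\[
w-w_G\ge\frac{s_*\vartheta}{c_1}\,W_2^2\big(\law(\sqrt\vartheta\,\xi+\sqrt{1-\vartheta}\,\mathsf g),\N(0,1)\big).
\]
Characteristic functions show that the right side vanishes only if $m_1=\N(0,1)$. In model (O) it equals $\underline\lambda\Delta_1^2$. Exchanging the two indices completes the proof.
\end{proof}

\begin{remark}[A cube and its random rotation]
Take model (O) with $D_i=I$ and $m_i$ uniform on $[-\sqrt3,\sqrt3]$. The increasing transport of a standard Gaussian variable to $m_i$ has correlation $\sqrt{3/\pi}$ with that variable. Hence $\Delta_i^2=2-2\sqrt{3/\pi}$. Under the coupling used above for the upper bound, the Hermite expansion and \eqref{eq:deloc} give
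\[
\E[\xi_1^\top Q\xi_0]=\sum_{j,l}Q_{jl}\{(3/\pi)Q_{jl}+O(Q_{jl}^2)\}=3p/\pi+o_{\mathbb P}(p).
\]
The limit thus satisfies $0.045<2-2\sqrt{3/\pi}\le w\le2-6/\pi<0.091$, while $w_G=0$.
\end{remark}

\subsection{Fixed and growing penalties}

\begin{corollary}[Non-Gaussian phase diagram]\label{cor:phase}
Under Assumption~\ref{ass:model}, suppose that $m_0,m_1$ are sub-Gaussian and not both Gaussian. Then $a(\tau)>0$ for every $\tau$, and $a(t,t)>a_G(t,t)$ for all sufficiently large $t$. If both penalties equal $\bar\tau p^\alpha$, with $\bar\tau,\alpha>0$, then almost surely the normalized action converges to $w$ and
\[
M_*\longrightarrow
\begin{cases}
0,&\alpha<1,\\
e^{-w/(2\bar\tau)},&\alpha=1,\\
1,&\alpha>1.
\end{cases}
\]
\end{corollary}

\begin{proof}
A sub-Gaussian log-concave law on $\R$ satisfies a logarithmic Sobolev inequality~\cite{Bobkov}, and hence a quadratic transport--entropy inequality~\cite{BoGL}. The latter tensorizes and passes to Lipschitz images. So \eqref{eq:compare} holds for all large $p$, with $C$ independent of $p$ and $\tau$. In the limit,
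\[
a(\tau)\le w\le(1+C/\tau_0+C/\tau_1)\,a(\tau).
\]
Theorem~\ref{thm:gap} gives $w>w_G\ge a_G(\tau)\ge0$, which proves the claims at fixed penalty. For growing penalties, combine \eqref{eq:compare}, \eqref{eq:wlimit} and Proposition~\ref{prop:basic}(i).
\end{proof}

The critical scale of order $p$ found in~\cite{YZ2} therefore persists for these non-Gaussian measures, but the critical mass is strictly smaller than the Gaussian one. In model (O) with $D_i=I$, the Gaussian formula predicts $M_*=1$ at every penalty. The true transported mass at any fixed penalty is exponentially small in $p$.

\section{Conclusion}

For random linear images of log-concave product measures in the Haar and Wishart models, the Wasserstein cost per dimension has a deterministic limit. So does the KL-UOT action when the coordinates are sub-Gaussian. Joint convexity reduces the transport problem to iterations of bounded depth, and state evolution evaluates them. The free-convolution formula is the Gaussian member of this family of limits, and in the balanced case it is strictly the smallest.

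Three questions remain. Formula \eqref{eq:formula} involves recursions of unbounded depth, and we do not know whether it reduces to finitely many scalar equations. The fluctuations of the action are not identified here. Finally, log-concavity enters both the convexity theorem and the conditional sampling, so the existence of the limit for Rademacher coordinates needs another argument.

\appendix

\section{Convergence of the potentials}\label{app:pot}

We prove \eqref{eq:gradconv} and \eqref{eq:crude}. The usual contraction in the supremum norm is not available, because differences of iterates can grow quadratically. We compare the iterates up to a dilation instead. Put $\theta=\max_i\theta_i<1$ and $L=\kappa+\beta+\kappa\beta^2$.

\emph{A priori bounds.} We have $\kappa^{-1}I\preceq\nabla^2q_i\preceq(\kappa+\beta)I$. Induction using \eqref{eq:cov} gives $\kappa^{-1}I\preceq\nabla^2F_i^n\preceq LI$. Next, suppose that
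\begin{equation}\label{eq:class}
\frac{|x|^2}{4\kappa}-Mp\le F(x)\le L|x|^2+Mp.
\end{equation}
Gaussian integration gives $-(M+\Gamma)p\le F^\sharp(x)\le\kappa\beta^2|x|^2+(M+\Gamma)p$, with $\Gamma$ independent of $M$. By \eqref{eq:V}, the functions $q_i$ and $q_i+\theta_iF^\sharp$ satisfy \eqref{eq:class} as soon as $\theta(M+\Gamma)+K\le M$. Fix such an $M$. Then all iterates satisfy \eqref{eq:class}. Convexity gives
\[
\sqrt p\,|\nabla F_i^n(0)|\le\sup_{|x|=\sqrt p}F_i^n(x)-F_i^n(0)\le(L+2M)p.
\]
This proves \eqref{eq:crude} for the iterates.

\emph{Contraction.} For a constant $B$ to be chosen, write $F\le_\eta G$ if
\[
F(e^{-\eta}x)\le G(x)+\eta Bp\qquad\text{for all }x.
\]
Define $\eta_0$ by $e^{2\eta_0}=4\kappa L$. If $B\ge2M/\eta_0$, then $F\le_{\eta_0}G$ for any two functions satisfying \eqref{eq:class}.

Let $F,G$ be iterates with index $1-i$, and let $\tilde F=q_i+\theta_iF^\sharp$ and $\tilde G=q_i+\theta_iG^\sharp$ be their successors. Suppose $F\le_\eta G$ with $0<\eta\le\eta_0$. A change of variables gives
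\[
G^\sharp(e^{-\eta}x)\le F^\sharp(x)+\eta(B+1)p.
\]
By convexity and \eqref{eq:V}, $\langle\nabla q_i(z),z\rangle\ge q_i(z)-q_i(0)\ge|z|^2/(4\kappa)-Kp$. Integrate this along the ray through $x$, and use \eqref{eq:crude} for $\tilde G$. We find $\Gamma_1\ge1$, independent of $B$, such that for $0<\sigma<1$,
\begin{align*}
q_i(e^{-\eta}x)&\le q_i(x)-\eta|x|^2/\Gamma_1+\eta\Gamma_1p,\\
\tilde G(e^{-(1-\sigma)\eta}x)&\le\tilde G(e^{-\eta}x)+\sigma\eta\Gamma_1(|x|^2+p).
\end{align*}
Take $\sigma=\min\{\Gamma_1^{-2},(1-\theta)/2\}$. The last three inequalities combine to give
\[
\tilde G(e^{-(1-\sigma)\eta}x)\le\tilde F(x)+\eta p\{\theta(B+1)+2\Gamma_1\}.
\]
Enlarge $B$ so that $B(1-\theta)/2\ge1+2\Gamma_1$. Then $\tilde G\le_{(1-\sigma)\eta}\tilde F$.

Put $\eta_n=(1-\sigma)^n\eta_0$. By induction, $F_i^m\le_{\eta_n}F_i^{m'}$ for all $m,m'\ge n$. The gradient bound in \eqref{eq:crude} turns this into
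\[
|F_i^m(x)-F_i^{m'}(x)|\le\Gamma\eta_n(p+|x|^2).
\]
The iterates therefore converge locally uniformly. By \eqref{eq:class} and dominated convergence, their limits solve the fixed-point equations. The limits are consequently smooth, and they inherit \eqref{eq:crude}.

Finally, $f=F_i^n-F_i$ has an $L$-Lipschitz gradient. Hence
\[
r|\nabla f(x)|\le2\sup_{|y-x|\le r}|f(y)|+Lr^2/2\qquad(r>0).
\]
The choice $r=\sqrt{\eta_n}(\sqrt p+|x|)$ gives \eqref{eq:gradconv}.

\section{Proof of the conditional sampling lemma}\label{app:lang}

Here $C$ depends only on $R$, and $r=\sqrt d+|z|$. Let $Y_t$ be the stationary solution of
\[
\mathrm dY_t=\{z-\nabla F(Y_t)\}\dd t+\sqrt2\dd W_t,
\]
where $W$ is a Brownian motion, so that $Y_t\sim\nu_z$. Integration by parts gives $\E\langle\nabla F(Y_t)-z,Y_t\rangle=d$. Strong convexity then implies $\|Y_t\|_2\le Cr$, and the equation gives $\|Y_t-Y_{t'}\|_2\le Cr|t-t'|^{1/2}$ for $|t-t'|\le1$.

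Drive $\hat Y_j$ by the increments of the same Brownian motion, and put $e_j=\|\hat Y_j-Y_{js}\|_2$. For $s\le1/R$, the map $y\mapsto y-s\nabla F(y)$ is $(1-s/R)$-Lipschitz. Since $\hat b_j$ is independent of $\hat Y_j$,
\[
e_{j+1}\le(1-s/R)e_j+s\varepsilon'(e_j+Cr)+Cs^{3/2}r.
\]
If $\varepsilon'\le1/(2R)$, iteration gives
\[
e_J\le Cr\big\{(1-s/(2R))^J+\varepsilon'+\sqrt s\big\}.
\]
Choose $s$ and $\varepsilon'$ small, and then $J$ large, so that $e_J\le\varepsilon r/2$. The average of $L$ independent copies of $\hat Y_J$ has bias at most $e_J$ and total variance at most $Cr^2/L$. This gives the claim about the mean for large $L$.

For the last claim, drive the diffusions for $z$ and $z'$ by the same Brownian motion. Their difference $\Xi_t$ satisfies
\[
\frac12\frac{\mathrm d}{\mathrm dt}|\Xi_t|^2\le-|\Xi_t|^2/R+|z-z'|\,|\Xi_t|.
\]
Letting $t\to\infty$ gives $W_2(\nu_z,\nu_{z'})\le R|z-z'|$.

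\end{document}
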